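# Worst-Case Instability and Ambiguity of the Distribution of Distances for 2D Spherical Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The shape of a planar mixture of $n$ Gaussians with a common spherical covariance and generic means is known to be determined by the distribution of the distance between two independent samples. We ask how badly this representation can behave for such mixtures when the means and weights are arbitrary. First, for large $n$, we construct a mixture whose shape is determined by its distribution of distances, but can be changed by $\varepsilon$ while that distribution changes by only $O(\varepsilon^{2^{cn}})$. This is optimal up to the constant $c>0$. Hence, for the worst mixture that is determined by its distances, a goodness of fit test needs $\varepsilon^{-2^{\Theta(n)}}$ independent distance samples as $\varepsilon\to0$. Second, the largest family of shapes with at most $n$ components and the same distribution of distances has dimension $n-k(n)$, where $k(n)$ lies between constant multiples of $n/\log n$ and $n/\sqrt{\log n}$. The latter is the true order if and only if Erdős's planar distinct distances conjecture holds.

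***Index Terms***— Shape, Gaussian mixtures, invariant statistics, stability, distinct distances.

## 1. INTRODUCTION

Pairwise distances make it possible to compare two objects without aligning them or labeling their points. Boutin and Kemper [1] proved that a generic point-set is determined, up to a rigid transformation, by its bag of distances. To handle noise, Boutin and Comer [2] proposed to model the points by a Gaussian mixture and to represent its shape by the distribution of the distance between two samples. For a common spherical covariance and generic means, Boutin, King and Walther [3] proved that this representation is faithful in any dimension.

These results leave two questions open. The first is how many distance samples are needed by the goodness of fit test that [2] calls for. The difficulty exhibited in [2] comes from two shapes with exactly the same distances, so one may hope that a mixture with no such twin is easy to test. The second question is how much of the shape can be lost when the means are not generic. The classical example comes from crystallography [4, 5]. The Fourier phases of the weights on a regular $n$-gon can be varied freely, which gives a family of dimension about $n/2$.

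In this paper we study both questions for mixtures with a common spherical covariance. We show that a mixture with no twin can have a Hölder exponent of instability of order $2^{\Theta(n)}$, and no worse. By comparison, merging components produce exponents that are only linear in $n$ when a one-dimensional mixing distribution is estimated from point samples [6]. Our components may be arbitrarily well separated. We then show that the largest ambiguous family has dimension $n-o(n)$, and that the deficit is governed by the distinct distances problem. We know of no earlier determination of either quantity. The means in our examples are not generic, so there is no conflict with [2, 3].

## 2. THE DETERMINISTIC CASE

We identify the plane with $\mathbb C$ and fix $\sigma>0$. A *weighted point-set* is a probability measure $\nu=\sum_j\alpha_j\delta_{\mu_j}$ with finite support. Its *bag of distances* is the probability measure
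$$D_\nu=\sum_{j,k}\alpha_j\alpha_k\,\delta_{|\mu_j-\mu_k|^2},$$
where the terms $j=k$ are included. Let $\rho_\nu$ be the convolution of $\nu$ with $N(0,\sigma^2I)$, and let $\mathcal M_n$ be the set of these mixtures with at most $n$ components.

The *distribution of distances* of a mixture is the density $r$ of the squared distance $\Delta$ between two independent samples. For $\rho_\nu$,
$$r=\sum_a D_\nu(\{a\})\,f_a,\tag{1}$$
where $f_a$ is the density of $|X|^2$ for $X\sim N(\sqrt a,2\sigma^2I)$.

**Lemma 1.** *Let $\bar\rho$ be a finite planar Gaussian mixture with arbitrary positive definite covariances. It has the same distribution of distances as $\rho_\nu$ if and only if $\bar\rho=\rho_{\bar\nu}$ with $D_{\bar\nu}=D_\nu$.*

*Proof.* Sufficiency follows from (1). For the converse, let $\Sigma_j$ be the covariances of $\bar\rho$. For $t\le0$, the expectation $Ee^{t\Delta/2}$ under $\bar\rho$ is a positive combination, over pairs $(j,k)$, of terms
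$$\prod_{l=1}^2(1-c_lt)^{-1/2}\exp\frac{t\,m_l^2}{2(1-c_lt)}.$$
Here $c_1,c_2$ are the eigenvalues of $\Sigma_j+\Sigma_k$, and $m_1,m_2$ are the coordinates of the difference of the means in an orthonormal eigenbasis. Under $\rho_\nu$,
$$Ee^{t\Delta/2}=\frac1{1-2\sigma^2t}\int\exp\frac{ta}{2(1-2\sigma^2t)}\,dD_\nu(a).\tag{2}$$
The two expressions continue analytically to the upper half-plane and agree there. We compare their boundary values on the real axis.

Let $\lambda$ be the largest or the smallest eigenvalue among the $\Sigma_j$, and let $t$ increase to $1/(2\lambda)$. Terms with no $c_l$ equal to $2\lambda$ stay bounded. Each remaining term has at most one negative factor $1-c_lt$, so it is either positive or a positive multiple of $\mathrm i$. Some term with $j=k$ is unbounded, and hence so is the sum. By (2), $\lambda=\sigma^2$. Thus every $\Sigma_j$ equals $\sigma^2I$, and (2) shows that the two bags have the same Laplace transform on an interval. ∎

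Next we describe weighted point-sets for which we can control every other one with the same bag. Let $G$ be a finite cyclic group. A *layer* is a nonzero function $w:G\to[0,\infty)$. We write $w=\sum_\chi\hat w(\chi)\chi$ for its expansion in characters.

Given layers $w_1,\dots,w_K$, put $w_{K+l}=w_l$ for $l\le K$. Choose a prime $p>6\cdot7^{2K}$ not dividing $|G|$, let $q=p|G|$, and identify $\mathbb Z_q$ with $\mathbb Z_p\times G$. Define $W(7^l,g)=w_l(g)$ for $1\le l\le2K$, and $W=0$ elsewhere. The *stack* of the layers is the weighted point-set that gives the point $e^{2\pi\mathrm ij/(3q)}$ a weight proportional to $W(j\bmod q)$.

The stack has $6\sum_{l\le K}|\operatorname{supp}w_l|$ points. Translating all layers by the same element of $G$ rotates it. For a fixed total mass of the layers, its bag depends linearly on the autocorrelation of $W$, and hence on the products $\hat w_l(\chi)\overline{\hat w_{l'}(\chi)}$.

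**Lemma 2.** *Any weighted point-set with the same bag as the stack of $w_1,\dots,w_K$ is congruent to the stack of layers $w_1',\dots,w_K'$ with*
$$\hat w_l'(\chi)=\theta(\chi)\hat w_l(\chi)\quad\text{for all }l,\chi,$$
*where $|\theta(\chi)|=1$ and $\theta(\bar\chi)=\overline{\theta(\chi)}$.*

*Proof.* For independent copies $X,X'$ of a centered complex random variable,
$$E|X-X'|^2=2E|X|^2,\qquad E|X-X'|^4=2E|X|^4+4(E|X|^2)^2+2|EX^2|^2.$$
The stack has threefold symmetry, so these moments equal $2$ and $6$. The other point-set, once centered, therefore has $E|X|^2=1$ and $E|X|^4\le1$. So it lies on the unit circle.

Its chord lengths place it on the $3q$-th roots of unity after a rotation. The bag then determines the cyclic autocorrelation of its weights, and hence their Fourier moduli. These vanish at frequencies not divisible by $3$, so the weights have period $q$. Thus they come from a function $W'\ge0$ on $\mathbb Z_q$ with the same autocorrelation as $W$.

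Let $S=\{7^l:1\le l\le 2K\}$, and let $T$ be the projection of $\operatorname{supp}W'$ to $\mathbb Z_p$. Shift $W'$ so that $0\in T$. By nonnegativity, $T-T=S-S$. The elements of $S$ satisfy no nontrivial integer relation modulo $p$ whose coefficients have absolute sum at most $6$. Hence each nonzero element of $T$ is $7^l-7^{l'}$ for a unique pair $(l,l')$, and any two of these pairs share their first entry or their second entry. It follows that all of them share the first entry, or all share the second. So $T$ is contained in a translate of $S$ or of $-S$, and $T-T=S-S$ forces equality. After shifting and possibly reversing $W'$, we have $T=S$. Put $w'_l=W'(7^l,\cdot)$.

Fix $\chi$, and let $F,F'\in\mathbb C^{2K}$ have entries $\hat w_l(\chi)$ and $\hat w'_l(\chi)$. The nonzero differences of $S$ are distinct, so $FF^*$ and $F'F'^*$ have the same off-diagonal entries and the same trace. Therefore
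$$\sum_{l\le K}|F'_l-F'_{K+l}|^2=\sum_{l\le K}|F_l-F_{K+l}|^2=0.$$
Thus $|F'_l|^2=F'_l\overline{F'_{K+l}}=|F_l|^2$ for $l\le K$, and the diagonals agree as well. Hence $F'=\theta(\chi)F$ with $|\theta(\chi)|=1$, where we take $\theta(\chi)=1$ if $F=0$. The symmetry of $\theta$ holds because the layers are real. ∎

## 3. A FAITHFUL BUT UNSTABLE SHAPE REPRESENTATION

Call $\rho\in\mathcal M_n$ *reconstructible* if every finite planar Gaussian mixture with the same distribution of distances is congruent to it. We measure differences in shape by
$$d_{\rm sh}(\rho,\bar\rho)=\inf_g\mathrm{TV}(\rho,\bar\rho\circ g),$$
where $g$ ranges over rigid transformations and TV is the total variation distance. In this section and the next, the positive constants $c,C$ may depend on $\rho$, $n$ and $\sigma$.

**Theorem 1.** *For every $n\ge3\cdot10^4$ there are an integer $L\ge n/10^4$, a reconstructible mixture $\rho\in\mathcal M_n$, and mixtures $\rho_t\in\mathcal M_n$ with the same means as $\rho$, such that for all small $t>0$,*
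$$d_{\rm sh}(\rho,\rho_t)\ge ct\qquad\text{and}\qquad|r_t-r|\le Ct^{2^L}r\ \text{ pointwise}.$$
*Here $r,r_t$ are the distributions of distances of $\rho,\rho_t$. The means and weights do not depend on $\sigma$.*

Repeated squaring is the standard source of large exponents, both for polynomial systems [7] and for linkages [8]. Our task is to realize it with unlabeled distances, to exclude all other solutions, and to spend only a bounded number of components per squaring on average.

*Proof.* **Step 1: a chain of squarings.** Consider the equations
$$u_j+v_j+\mathrm i\,u_{j+1}=2+\mathrm i\quad(0\le j<L),\qquad u_L+v_L=2.\tag{3}$$
By descending induction on $j$, their only solution with all $|u_j|,|v_j|\le1$ is $u_j=v_j=1$.

The equation $e^{\mathrm i\phi}+e^{\mathrm i\beta}+\mathrm ie^{\mathrm i\gamma}=2+\mathrm i$ reads
$$\cos\phi+\cos\beta-\sin\gamma=2,\qquad\sin\phi+\sin\beta+\cos\gamma=1.$$
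Near zero, the implicit function theorem gives analytic solutions $\beta(\phi)=O(\phi)$ and $\gamma(\phi)=O(\phi^2)$. Put $\phi_0=t$ and $\phi_{j+1}=\gamma(\phi_j)$, and let
$$u_j(t)=e^{\mathrm i\phi_j},\qquad v_j(t)=e^{\mathrm i\beta(\phi_j)}.$$
These unit numbers satisfy the first $L$ equations of (3) exactly, and the last with error $O(t^{2^L})$.

**Step 2: packing the equations.** Let $s$ be the largest integer with $10100\cdot2^s\le n$. Then $s\ge1$. A point of $(0,1)$ has *level* $b$ if it is the midpoint of a dyadic interval of length $2^{-b}$. Put
$$\lambda_b=2^{-3-\lceil(s+b)/2\rceil}\quad(0\le b<s),\qquad\lambda_b=2^{-s-3}\quad(s\le b\le s+2).$$
For each point of level $b<s$, mark the two adjacent dyadic intervals of length $\lambda_b$. Their total length is at most
$$\sum_{b<s}2^{b+1}\lambda_b\le\frac14\sum_{l\ge1}2^{-l/2}<\frac58.$$
Also mark every dyadic interval of length $2^{-s-3}$. The maximal marked intervals partition $[0,1)$. List them from left to right as $I_0,\dots,I_L$; this defines $L$. At least $\frac38\cdot2^{s+3}$ of the shortest intervals survive, so
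$$L\ge3\cdot2^s-1\ge\tfrac52\cdot2^s\ge n/10^4.$$

The common endpoint of $I_j$ and $I_{j+1}$ has some level $b\le s+2$. By the marking, both intervals have length at least $\lambda_b$. Being dyadic, both lie in the dyadic interval of length $2^{-b}$ centered at that endpoint. We assign equation $j$ of (3) to *batch* $b$, and give this batch the *depth* $d$ defined by $2^d=2/\lambda_b$. The last equation forms a separate batch, with $b=0$ and $d=s+4$. In all cases $b\le d\le s+4$, and
$$\sum_{\text{batches}}2^d\le2^{s+4}\Big(\sum_{l\ge1}2^{-\lfloor l/2\rfloor}+4\Big)=112\cdot2^s.\tag{4}$$

Let $N=2^{s+4}$. Place each $k\in\mathbb Z_N$, with binary expansion $k=\sum k_l2^l$, at the point $\sum k_l2^{-l-1}$ of $[0,1)$. Dyadic intervals of length $2^{-d}$ then correspond to residue classes modulo $2^d$. For $z\in\mathbb C^N$, let $u_j$ and $v_j$ be the averages of $z_k$ over the left and right halves of $I_j$. Call $z$ a *step vector* if all $|z_k|=1$ and $z$ is constant on each of these halves.

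Each equation of a batch now involves the $z_k$ in a single residue class modulo $2^b$, and different equations of the batch use different classes. So each batch has a coefficient vector $(c_k)$ for which every sum
$$\sum_{k\equiv k_0\ (\mathrm{mod}\ 2^b)}c_kz_k\tag{5}$$
is either identically zero or the left side of one of its equations, and every equation of the batch arises in this way. Define
$$x_z(h)=\sum_kc_kz_ke^{2\pi\mathrm ikh/N},\qquad h\in\mathbb Z_N.$$
Let $H_d$ denote the subgroup of $\mathbb Z_N$ of order $2^d$. We use two facts.

* The restriction of $x_z$ to $H_b$ is the discrete Fourier transform of the sums (5).
* If $z$ is a step vector, then $x_z$ vanishes outside $H_d$. Indeed, the halves on which $c_k\neq0$ have length at least $2^{-d}$, so $c_kz_k$ has period $2^d$.

**Step 3: the mixture.** Let $G=\mathbb Z_5\times\mathbb Z_N$, which is cyclic, and let $\omega=e^{2\pi\mathrm i/5}$. The first layer is
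$$w_*(j,h)=\mathbf 1_{h=0}\,\big(\cos\tfrac\pi5+\cos\tfrac{2\pi j}5\big).$$
It is nonnegative and has three nonzero values. For each batch, each cube root of unity $\kappa$ and each step vector $z$, define a layer
$$\begin{aligned}w^z(j,h)={}&A\,\mathbf 1_{H_d\setminus H_b}(h)+A\,\mathbf 1_{H_d}(h)\big(1-\cos\tfrac{2\pi j}5\big)\\&-\mathbf 1_{H_b}(h)\operatorname{Re}\big(\kappa x_z(h)\big)+\operatorname{Re}\big(\kappa x_z(h)\,\omega^{2j}\big).\end{aligned}\tag{6}$$
Fix a large constant $A$. Then for every step vector $z$, this layer is positive on $(\mathbb Z_5\times H_d)\setminus(\{0\}\times H_b)$ and zero elsewhere. The total mass of the layers does not depend on $z$, because the three values of $\kappa$ sum to zero.

Let $\nu^z$ be the stack of $w_*$ and the layers (6). Its support does not depend on $z$. By (4), its number of points is at most
$$6(3+15\cdot112\cdot2^s)\le10100\cdot2^s\le n.$$
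Let $z(t)$ be the step vector with the values $u_j(t),v_j(t)$ from Step 1, so that $z(0)=\mathbf 1$. We set $\rho_t=\rho_{\nu^{z(t)}}$ and $\rho=\rho_0$.

**Step 4: $\rho$ is reconstructible.** By Lemmas 1 and 2, it suffices to consider nonnegative layers $w'$ obtained from those of $\nu^{\mathbf 1}$ by a common multiplier $\theta$.

The layer $w_*'$ has the same autocorrelation as $w_*$, and this is supported in $\mathbb Z_5\times\{0\}$. So $w'_*$ is supported in one coset of that subgroup. After translating all layers, its Fourier moduli give
$$w'_*(j,h)=\mathbf 1_{h=0}\,\big(\cos\tfrac\pi5+\cos(\tfrac{2\pi j}5+\psi)\big)$$
for some $\psi$. By nonnegativity, the five angles $2\pi j/5+\psi$ avoid the open arc of length $2\pi/5$ centered at $\pi$. Hence $\psi$ is a multiple of $2\pi/5$, and after a further translation $w'_*=w_*$.

The transform of $w_*$ is nonzero at every character whose $\mathbb Z_5$-frequency is $0$ or $\pm1$. So $\theta=1$ at all of these characters. The remaining characters are $\chi_k(j,h)=\omega^{2j}e^{2\pi\mathrm ikh/N}$ and their conjugates. Put $z_k=\theta(\chi_k)$; this $z$ need not be a step vector. In each layer $w^{\mathbf 1}$, the multiplier fixes the first three terms of (6), and replaces $x_{\mathbf 1}$ by $x_z$ in the last. For $h\in H_b$ we obtain
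$$0\le w'(0,h)=\operatorname{Re}\big(\kappa\,(x_z(h)-x_{\mathbf 1}(h))\big).$$
This holds for all three $\kappa$, so $x_z=x_{\mathbf 1}$ on $H_b$. Thus the sums (5) agree for $z$ and $\mathbf 1$ in every batch, and the averages $u_j,v_j$ of $z$ solve (3). By Step 1 they all equal $1$. An average of unit numbers equals $1$ only if each of them does. Hence $z=\mathbf 1$, and all layers are unchanged.

**Step 5: the estimates.** Let $\theta_t$ equal $z_k(t)$ at $\chi_k$, $\overline{z_k(t)}$ at $\bar\chi_k$, and $1$ elsewhere. Then $\theta_t\hat w_*=\hat w_*$. Moreover, $\hat w^{z(t)}-\theta_t\hat w^{\mathbf 1}$ is the transform of
$$-\mathbf 1_{H_b}\operatorname{Re}\big(\kappa(x_{z(t)}-x_{\mathbf 1})\big),$$
which is $O(t^{2^L})$ by Step 1. The multiplier $\theta_t$ cancels in every product $\hat w_l\overline{\hat w_{l'}}$, so the bags of $\nu^{z(t)}$ and $\nu^{\mathbf 1}$ differ by $O(t^{2^L})$. They have the same finite support, and (1) gives $|r_t-r|\le Ct^{2^L}r$.

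The weight vector $\alpha(t)$ of $\rho_t$ is analytic in $t$. It has $\alpha'(0)\ne0$, because $\hat w^{z}(\chi_k)=\kappa c_kz_k/2$ and $z_k(t)=e^{\mathrm it}$ on the left half of $I_0$.

Suppose that $\mathrm{TV}(\rho,\rho_t\circ g_t)=o(t)$ along a sequence $t\to0$. The $g_t$ stay bounded, so a subsequence converges to a symmetry of $\rho$. Composing with its inverse, we may assume that $g_t$ tends to the identity. The map from weights and means to $L^1$ has an injective differential at $\rho$, since Gaussians with distinct means and their first partial derivatives are linearly independent. Hence $\mathrm{TV}(\rho,\rho_t\circ g_t)\ge c\,|\alpha(t)-\alpha(0)|$ for small $t$, a contradiction. ∎

We now show that this example is as bad as possible, apart from the constant multiplying $n$. We use an effective Łojasiewicz inequality of Kurdyka and Spodzieja [9]. If a polynomial map $F:\mathbb R^m\to\mathbb R^{m'}$ of degree $d$ has a nonempty zero set $Z$, then on each bounded set
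$$|F(x)|\ge c\operatorname{dist}(x,Z)^{d(6d-3)^{m-1}}.\tag{7}$$

**Theorem 2.** *If $\rho\in\mathcal M_n$ is reconstructible, then for all $\bar\rho\in\mathcal M_n$,*
$$\mathrm{TV}(r,\bar r)\ge c\,d_{\rm sh}(\rho,\bar\rho)^{10^{4n}}.$$
*The same bound holds with $\mathrm{TV}(r,\bar r)$ replaced by $\max_l|\int\varphi_l\,(r-\bar r)|$, for a finite list of functions $\varphi_l:[0,\infty)\to[0,1]$ that does not depend on $\bar\rho$.*

*Proof.* Let $D,\bar D$ be the two bags, and let $R=\operatorname{supp}D$. Choose $u>0$ with $2|R|u<1/(4\sigma^2)$, and put $\tau(a)=e^{-ua}$. By (2), for each $0\le l\le2|R|$ there is $t_l\le0$ such that $\int\tau^l\,d\bar D$ is a fixed multiple of $\int\varphi_l\bar r$, where $\varphi_l(\Delta)=e^{t_l\Delta/2}$.

Let $\eta>0$ satisfy $|\int\varphi_l(r-\bar r)|\le\eta^4$ for all $l$. Since $d_{\rm sh}\le1$, we may assume that $\eta$ is small. For each fixed polynomial $Q$ of degree at most $2|R|$,
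$$\int Q(\tau)\,d(\bar D-D)=O(\eta^4).\tag{8}$$

Call a component of $\bar\rho$ *heavy* if its weight $\bar\alpha_j$ is at least $\eta$. The other components have total weight at most $n\eta$. Apply (8) to $P^2$, where $P(y)=\prod_{a\in R}(y-\tau(a))$. For heavy $j,k$, this gives $P(\tau(|\bar\mu_j-\bar\mu_k|^2))=O(\eta)$. The roots of $P$ are simple and positive, so
$$|\bar\mu_j-\bar\mu_k|^2=a_{jk}+O(\eta)\quad\text{for some }a_{jk}\in R.$$
Applying (8) to the Lagrange polynomials of the nodes $\tau(a)$ then gives
$$\sum_{j,k\text{ heavy}:\ a_{jk}=a}\bar\alpha_j\bar\alpha_k=D(\{a\})+O(\eta)\qquad(a\in R).$$

Let $F$ be the polynomial map in the variables $\mu_j\in\mathbb R^2$ and $y_j\in\mathbb R$, for heavy $j$, whose components are
$$|\mu_j-\mu_k|^2-a_{jk}\qquad\text{and}\qquad\sum_{a_{jk}=a}y_j^2y_k^2-D(\{a\}).$$
It has degree $4$ and at most $3n$ variables, and only finitely many such maps can arise. Translate one heavy mean to the origin. Then the point $(\bar\mu_j,\sqrt{\bar\alpha_j})_j$ lies in a fixed compact set, and $F=O(\eta)$ at this point. For small $\eta$, this excludes the maps with no real zero.

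By (7), there is a zero $(\mu_j,y_j)_j$ within distance $O(\eta^{1/e_n})$, where $e_n=4\cdot21^{3n-1}$. The measure $\nu^*=\sum y_j^2\delta_{\mu_j}$ has bag $D$, and in particular total mass $1$. So $\rho_{\nu^*}$ is congruent to $\rho$, and
$$d_{\rm sh}(\rho,\bar\rho)\le\mathrm{TV}(\rho_{\nu^*},\bar\rho)=O(\eta^{1/e_n}).$$
Since $4e_n\le21^{3n}\le10^{4n}$, this proves the second claim, which implies the first. ∎

## 4. THE COST OF A GOODNESS OF FIT TEST FOR DISTANCE SAMPLES

Fix $\rho\in\mathcal M_n$. An *$\varepsilon$-test* receives independent distance samples from an unknown $\bar\rho\in\mathcal M_n$. With probability at least $2/3$, it must accept if $\bar\rho$ has the shape of $\rho$, and reject if $d_{\rm sh}(\rho,\bar\rho)\ge\varepsilon$.

**Corollary.** *Every reconstructible $\rho\in\mathcal M_n$ has, for $0<\varepsilon<1$, an $\varepsilon$-test using at most $C\varepsilon^{-2\cdot10^{4n}}$ samples. For the mixture of Theorem 1 and small $\varepsilon$, every $\varepsilon$-test uses at least $c\,\varepsilon^{-2\cdot2^{n/10^4}}$ samples.*

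*Proof.* For the upper bound, estimate each $\int\varphi_l\bar r$ by its empirical mean, to within one third of the gap in Theorem 2. Chebyshev's inequality and a union bound give the stated sample size.

For the lower bound, take $t$ proportional to $\varepsilon$ with $d_{\rm sh}(\rho,\rho_t)\ge\varepsilon$. By Theorem 1, $\int(r_t-r)^2/r\le C\varepsilon^{2^{L+1}}$. The chi-square divergence between the laws of $M$ samples is therefore at most $(1+C\varepsilon^{2^{L+1}})^M-1$. A test forces their total variation distance to be at least $1/3$, so this divergence is at least $4/9$. ∎

By contrast, a mixture of $n$ planar Gaussians can be learned to total variation error $\varepsilon$ from $O(n/\varepsilon^2)$ point samples, up to logarithmic factors [10]. The same number therefore suffices to test its shape. Note that our lower bound concerns independent distances. It does not cover tests that exploit the dependence among all pairwise distances of one set of points.

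## 5. HOW MANY SHAPES CAN SHARE A DISTRIBUTION OF DISTANCES

By Lemma 1, the distribution of distances of a mixture in $\mathcal M_n$ confines the distances between its means to a finite set. The means thus have finitely many possible shapes, and all continuous ambiguity lies in the weights.

For a fixed point-set, the positive weight vectors with a given bag form a semialgebraic set, which we call a *fiber*. Each shape occurs only finitely often in a fiber. Let $n-k(n)$ be the largest dimension of a fiber over all planar point-sets with at most $n$ points.

Let $g(n)$ be the least number of distinct nonzero distances among $n$ points in the plane, with $g(n)=0$ for $n\le1$. Erdős [11] proved that $g(n)=O(n/\sqrt{\log n})$ and conjectured that this is the true order. Guth and Katz [12] proved that $g(n)=\Omega(n/\log n)$.

**Theorem 3.** *For $n\ge2$, the number $k=k(n)$ satisfies*
$$k\le g(n)+1\qquad\text{and}\qquad g(n-44k)\le22k.$$
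*Consequently $c\,n/\log n\le k(n)\le C\,n/\sqrt{\log n}$ for absolute constants $c,C>0$. Moreover, $k(n)=\Theta(n/\sqrt{\log n})$ if and only if Erdős's conjecture holds.*

The first inequality counts equations. The second shows that dependences among those equations cannot create much more freedom. Its proof bounds a rank by rescaling and comparing traces, as is done for design matrices in [13].

*Proof.* For $n$ points with $g(n)$ distances, the map from weights to bags sends a simplex of dimension $n-1$ into one of dimension $g(n)$. So some fiber has dimension at least $n-1-g(n)$.

For the second inequality, take $m\le n$ points $\mu_i$ and a smooth manifold $V$ of dimension $n-k$ inside one of their fibers. Its codimension in $\mathbb R^m$ is $\ell=k-(n-m)$. Let $s$ be the largest number of disjoint pairs of these points whose lengths are all different. Deleting such pairs leaves $m-2s$ points with at most $s$ distances, by maximality. It suffices to prove that
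$$s\le22\ell,\tag{9}$$
since then $m-2s\ge n-44k$ and $s\le22k$. We may assume that $s\ge1$.

**Step 1: a space of matrices of low rank.** Let $R$ be the set of nonzero squared distances. For $f\in\mathbb R^R$, let $A_f$ be the symmetric matrix with zero diagonal and off-diagonal entries $f(|\mu_i-\mu_j|^2)$. The form $\alpha^TA_f\alpha$ is constant on $V$.

Fix $\alpha\in V$, with tangent space $T$. Differentiating once along curves in $V$ gives $A_f\alpha\in T^\perp$. So the space $U=\{f:A_f\alpha=0\}$ has codimension at most $\ell$. For $f\in U$, differentiating twice gives $v^TA_fv=0$ for all $v\in T$. Hence $A_fT\subset T^\perp$, and $\operatorname{rank}A_f\le2\ell$.

**Step 2: rescaling.** For a probability vector $(p_{ij})$ on unordered pairs, let $p_i=\sum_{j\ne i}p_{ij}$, and let $q_a$ be the mass of the pairs at squared distance $a$. Put
$$\Phi_1=\sum_ip_i^2,\qquad\Phi_2=\sum_aq_a^2.$$
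The uniform distribution on our $s$ pairs has $\Phi_1+\Phi_2=3/s$.

Let $(p_{ij})$ minimize $\Phi_1+\Phi_2+\lambda\sum p_{ij}\log p_{ij}$. The last sum is bounded, so for small $\lambda>0$ the minimizer has $\Phi_1+\Phi_2\le4/s$. All its entries are positive, because $x\log x$ has derivative $-\infty$ at $0$. The Lagrange conditions then give
$$\sqrt{p_{ij}}=x_ix_jy_a,\qquad a=|\mu_i-\mu_j|^2,$$
for some positive numbers $x_i,y_a$.

Let $B_a$ be the symmetric matrix with entries $\sqrt{p_{ij}}$ on the pairs at squared distance $a$, and zeros elsewhere. For $\xi\in\mathbb R^R$,
$$B(\xi):=\sum_a\xi_aB_a=\operatorname{diag}(x)\,A_f\operatorname{diag}(x),\qquad f(a)=y_a\xi_a.$$
By Step 1, $\operatorname{rank}B(\xi)\le2\ell$ on a subspace of codimension at most $\ell$. Let $\Pi$ be the orthogonal projection onto this subspace. Take $\xi$ to be standard Gaussian, and put $B=B(\Pi\xi)$.

**Step 3: two moments.** We have $0\le1-\Pi_{aa}\le1$ and $\sum_a(1-\Pi_{aa})\le\ell$. So Cauchy–Schwarz gives
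$$E\operatorname{tr}B^2=2\sum_aq_a\Pi_{aa}\ge2\big(1-\sqrt{\ell\Phi_2}\big).\tag{10}$$

Put $S=\sum_aB_a^2$. The function $\xi\mapsto\operatorname{tr}B(\xi)^4$ is convex, and $\xi-\Pi\xi$ is centered and independent of $\Pi\xi$. By Jensen's inequality and the Gaussian fourth moment formula,
$$E\operatorname{tr}B^4\le E\operatorname{tr}B(\xi)^4=\sum_{a,a'}\Big(2\operatorname{tr}(B_a^2B_{a'}^2)+\operatorname{tr}\big((B_aB_{a'})^2\big)\Big)\le3\operatorname{tr}S^2.$$
The last step uses $\operatorname{tr}M^2\le\operatorname{tr}MM^T$. This is the familiar fourth moment case of the noncommutative Khintchine inequality.

Now $S_{ii}=p_i$. For $i\ne j$, we have $S_{ij}=\sum_h\sqrt{p_{ih}p_{jh}}$, where $\mu_h$ runs over the points on the perpendicular bisector of $\mu_i$ and $\mu_j$. Expand $\sum_{i\ne j}S_{ij}^2$ as a sum over quadruples $(i,j,h,h')$. The terms with $h=h'$ contribute at most $\sum_hp_h^2=\Phi_1$. For the others, use
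$$\sqrt{p_{ih}p_{jh}p_{ih'}p_{jh'}}\le\tfrac12(p_{ih}p_{ih'}+p_{jh}p_{jh'}).$$
When $h\ne h'$, the points $\mu_i$ and $\mu_j$ are mirror images in the line through $\mu_h$ and $\mu_{h'}$, so each determines the other. These terms therefore also contribute at most $\Phi_1$. Adding the diagonal gives $\operatorname{tr}S^2\le3\Phi_1$, and so
$$E\operatorname{tr}B^4\le9\Phi_1.\tag{11}$$

Since $\operatorname{rank}B\le2\ell$, we have $\operatorname{tr}B^2\le(2\ell\operatorname{tr}B^4)^{1/2}$. Taking expectations and using (10), (11) and Cauchy–Schwarz,
$$1\le\sqrt{\ell\Phi_2}+\sqrt{\tfrac92\ell\Phi_1}\le\sqrt{\tfrac{11}2\ell(\Phi_1+\Phi_2)}\le\sqrt{22\ell/s}.$$
This proves (9).

Finally, $g$ is nondecreasing. So either $k\ge n/88$ or $22k\ge g(\lceil n/2\rceil)$. Together with $1\le k\le g(n)+1$ and the bounds of [11, 12], this gives the remaining claims. ∎

## 6. CONCLUSION

We have found two limits on extending the representation of [2] beyond generic means, for planar mixtures with a common spherical covariance. Where the representation is faithful, its worst exponent of instability is $2^{\Theta(n)}$, and this exponent governs the cost of testing from independent distances. Where it is not faithful, all but $o(n)$ of the degrees of freedom in the weights can be lost. Our bounds on the number that must remain differ by a factor of order $\sqrt{\log n}$, which is the gap in the planar distinct distances problem. Both constructions use unequal weights, and we have not optimized the numerical constants. We do not know the worst exponent when all the mixtures being compared have equal weights.

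## REFERENCES

[1] M. Boutin and G. Kemper, "On reconstructing $n$-point configurations from the distribution of distances or areas," *Adv. Appl. Math.* 32, 2004.

[2] M. Boutin and M. Comer, "Faithful shape representation for 2D Gaussian mixtures," *Proc. IEEE ICIP*, 2007.

[3] M. Boutin, K. King and U. Walther, "The shape of a Gaussian mixture is characterized by the probability density of the distance between two samples," arXiv:2111.10834.

[4] A. L. Patterson, "Ambiguities in the X-ray analysis of crystal structures," *Phys. Rev.* 65, 1944.

[5] J. Rosenblatt, "Phase retrieval," *Comm. Math. Phys.* 95, 1984.

[6] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.* 46, 2018.

[7] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.* 38, 1999.

[8] T. Tarnai, "Higher-order infinitesimal mechanisms," *Acta Tech. Acad. Sci. Hungar.* 102, 1989.

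[9] K. Kurdyka and S. Spodzieja, "Separation of real algebraic sets and the Łojasiewicz exponent," *Proc. Amer. Math. Soc.* 142, 2014. The inequality is restated as (KS₂) in arXiv:1412.5088.

[10] H. Ashtiani, S. Ben-David, N. Harvey, C. Liaw, A. Mehrabian and Y. Plan, "Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes," *J. ACM* 67, 2020.

[11] P. Erdős, "On sets of distances of $n$ points," *Amer. Math. Monthly* 53, 1946.

[12] L. Guth and N. H. Katz, "On the Erdős distinct distances problem in the plane," *Ann. of Math.* 181, 2015.

[13] B. Barak, Z. Dvir, A. Wigderson and A. Yehudayoff, "Rank bounds for design matrices with applications to combinatorial geometry and locally correctable codes," *Proc. STOC*, 2011.
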